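# A memory threshold at radius 2/3 for exact haplotyper voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Haplotypers often disagree on the phase of a genotype. Their $l$ reconstructions can be merged by finding a haplotype pair of least total Hamming distance to them, which is NP-hard. Kääriäinen, Landwehr, Lappalainen and Mielikäinen showed that one pass of majority voting suffices if every reconstruction is at distance less than $n/2$ from an optimal pair, where $n$ is the number of heterozygous markers. We determine how far this radius can be extended when the reconstructions are read one at a time.

The limit is $2n/3$. For radius $(2/3-\varepsilon)n$ we give an exact one-pass algorithm using $O(nl/\varepsilon)$ time and $O((n/\varepsilon)\log l)$ bits. At radius $2n/3$, every randomized one-pass algorithm needs $\Omega(nl)$ bits once $n$ is a large multiple of $l^2\log l$. At any larger fixed relative radius, the same bound holds for any constant number of passes once $n$ is a large multiple of $\log l$. These lower bounds are unconditional. The number of ways of ordering the haplotypes that are compatible with the radius has the same threshold.

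## 1 Introduction

A genotype lists the two alleles at each marker without telling which chromosome carries which. Haplotypers estimate the missing information statistically, and none of them is best on all data. Kääriäinen et al. [KLLM07] therefore proposed to run several haplotypers and let them vote.

Under the Hamming distance, the obstacle to voting is that each reconstruction is an unordered pair. Once all pairs have been ordered, a majority vote at each marker finishes the job. The *reference method* of [KLLM07] orders every pair by comparison with one fixed input. Their Proposition 4 shows that this is optimal if all inputs are at distance less than $n/2$ from an optimal solution. The method takes linear time and stores only the reference and $n$ counters.

In this paper we ask for which relative radii $\rho$ a comparable method exists. The reference method itself fails for every $\rho>1/2$. A different method works for every $\rho<2/3$, and from $\rho=2/3$ on, any one-pass method needs memory proportional to the whole input in the worst case. The table gives the bounds, together with the largest number of orderings that the radius condition can leave in contention.

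| Radius $\rho$ | Memory in bits | Number of orderings |
|---|---|---|
| $2/3-\varepsilon$ | $O((n/\varepsilon)\log l)$ and $\Omega(n\min\{l,1/\varepsilon\})$ for one pass | at most $\frac4{9\varepsilon}+\frac73$ for small $\varepsilon$, sharp within 1 for a sequence $\varepsilon\to0$ |
| $2/3$ | $\Omega(nl)$ for one pass | $l$ or $l+1$ for large even $l$ |
| $2/3+\varepsilon$ | $\Omega(\varepsilon nl/p)$ for $p$ passes | $l^{(1+o(1))/(2\pi(1-\rho)^2)}$ as $l\to\infty$ and then $\rho\to1$ |

The memory lower bounds require sufficiently many markers, as specified in Propositions 5 and 6.

## 2 Haplotyper voting

All reconstructions of a genotype agree on the homozygous markers, so we discard these. A haplotype pair is then $\{a,-a\}$ with $a\in\{-1,1\}^n$. An instance is a list of *rows* $a_1,\dots,a_l$, one from each pair. We write $a\cdot x$ for the usual dot product and use the normalized quantities
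$$\langle a,x\rangle=\frac{a\cdot x}{n},\qquad |a|=\sqrt{\langle a,a\rangle},\qquad \|a\|_1=\frac1n\sum_j|a[j]|.$$
Sign vectors thus have length one.

The Hamming distance between two pairs is the total number of mismatches under the better way of matching their haplotypes. For $\{a,-a\}$ and $\{x,-x\}$ it equals $n(1-|\langle a,x\rangle|)$. The Haplotyper Voting Problem (HVP) therefore asks for $x\in\{-1,1\}^n$ maximizing
$$\operatorname{val}(x)=\sum_{i=1}^l|\langle a_i,x\rangle|.$$

An *ordering* is a vector $y\in\{-1,1\}^l$, and $y$ and $-y$ count as the same ordering. Its *oriented rows* are the vectors $y_ia_i$, and its *vote vector* is $S_y=\sum_i y_ia_i$. A *majority vote* of $y$ is a sign vector that agrees with the sign of $S_y$ wherever $S_y$ is nonzero. A vector $x$ *induces* the ordering $y_i=\operatorname{sign}\langle a_i,x\rangle$, where $\operatorname{sign}0=1$.

We have $\operatorname{val}(x)=\max_y\langle S_y,x\rangle$ and $\max_x\langle S_y,x\rangle=\|S_y\|_1$. Hence the optimal solutions are exactly the majority votes of the orderings that maximize $\|S_y\|_1$.

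## 3 Voting within a bounded radius

In the form above, HVP is the Gale–Berlekamp switching game. Its NP-hardness, suspected in [KLLM07], follows from the work of Roth and Viswanathan [RV08]. Karpinski and Schudy [KS09] gave a linear-time approximation scheme for the game.

The closest work on exact solutions comes from learning theory, since radius $\rho$ means that the rows have margin $\gamma=1-\rho$. By the perceptron bound [Nov62], the desired ordering is induced by a signed sum of at most $1/\gamma^2$ rows. Just below $\rho=2/3$ this leaves $O(l^8)$ candidates, computed from the stored input. Karnin et al. [Kar+11] solve the related furthest hyperplane problem with $l^{O(1/\gamma^2)}$ random candidates.

Forster et al. [FSSS03] showed that the class of $T$ singletons has optimal margin $T/(3T-4)$. That class underlies our hard instances, where its members must also be optimal solutions of HVP. We further show that it is essentially the only large class with margin at least $1/3$.

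Several tools are borrowed. The update in our algorithm is a fixed-step version of Gilbert's [Gil66]. Describing a labeling by the updates of an online learner is standard [BPS09], and our averaging arguments follow Plotkin [Plo60]. The potential in Proposition 9 is a Gaussian version of Cover's [Cov65], in the spirit of [Fre01].

### 3.1 Problem definitions

Throughout, $\gamma=1-\rho$.

**Definition 1 (Centre).** A vector $x\in\{-1,1\}^n$ is a *$\rho$-centre* if every input pair is within distance $\rho n$ of $\{x,-x\}$, that is, if $|\langle a_i,x\rangle|\ge\gamma$ for all $i$.

**Problem 1 (HVP with radius $\rho$).** Given an instance in which some optimal solution is a $\rho$-centre, find an optimal solution.

A *$p$-pass algorithm* reads the list of rows $p$ times and then answers. A randomized algorithm must succeed with probability at least $2/3$ on every instance of Problem 1. Our lower bounds charge only for the bits retained between rows. Computation and randomness are free.

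### 3.2 Algorithms

**A single reference.** Beyond radius $1/2$, the reference method cannot be repaired by trying all references or by iterating it.

**Proposition 1.** *For every $\rho>1/2$ there is an instance of Problem 1 with five rows such that no row is optimal and the reference method, started from any row, returns that row.*

*Proof.* Choose a rational $\tau\in(1/8,1/7)$ with $4\tau\le\rho$, and index the rows modulo 5. For each $i$, let a fraction $\tau$ of the markers be negative exactly in rows $i$ and $i+2$. The remaining markers are positive in all rows. Up to symmetry there are four orderings:

| Reversed rows | none | $\{0\}$ | $\{0,1\}$ | $\{1,4\}$ |
|---|---|---|---|---|
| $\Vert S_y\Vert_1$ | $5-20\tau$ | $3-6\tau$ | $1+2\tau$ | $1+8\tau$ |

Since $\tau<1/7$, the first is strictly best. Thus the all-ones vector is the only optimal solution up to sign, and it is a $4\tau$-centre.

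We have $\langle a_0,a_{\pm1}\rangle=1-8\tau<0$ and $\langle a_0,a_{\pm2}\rangle=1-4\tau>0$. The reference $a_0$ therefore reverses rows 1 and 4. The resulting vote is negative exactly on the markers of types $\{0,2\}$ and $\{3,0\}$, so the output is $a_0$. The other rows behave in the same way by symmetry. ∎

**A short list of references.** Let $\rho=2/3-\varepsilon$ with $\varepsilon\ge0$. Suppose that $x$ is a centre and $\mu$ is an average of correctly oriented rows, so that $\langle\mu,x\rangle\ge\gamma$. If a new row $b$ is oriented wrongly, then
$$\langle 2\mu-b,x\rangle\ge3\gamma\ge1,\qquad\text{while}\qquad |2\mu-b|^2=1+4\bigl(|\mu|^2-\langle\mu,b\rangle\bigr). \tag{1}$$
If $\mu$ strongly favoured $b$, then $2\mu-b$ has length close to one and must be close to $x$. A confident mistake thus supplies a reliable reference for all later rows.

Put $\delta=1/100$. The algorithm maintains *candidates*. Each is an ordering of the rows read so far, represented by its vote vector. To *extend* a candidate by an oriented row is to add that row to the vote vector. There are two kinds of candidates.

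- An *open* candidate has an *anchor* $\mu$, which is a convex combination of its oriented rows. Each newly created anchor receives its own, initially empty, *family*.
- A *closed* candidate belongs to the family of some anchor $\mu$. It has a *key* $b\in\{-1,1\}^n$ and a *reference* $r_b=2\mu-b$.

We start with one open candidate whose vote vector and anchor are $a_1$. When a further row $a$ arrives, every existing closed candidate is extended by $\operatorname{sign}\langle a,r_b\rangle\,a$. Every existing open candidate is then treated as follows.

1. If $|\langle\mu,a\rangle|\le|\mu|^2-\delta$, replace it by two open candidates. For each $b\in\{a,-a\}$, one of them is extended by $b$ and has the new anchor $\mu+\frac\delta4(b-\mu)$. The old family is kept but receives no further members.
2. Otherwise choose $b\in\{a,-a\}$ with $\langle\mu,b\rangle>|\mu|^2-\delta$. If $\langle b',r_b\rangle>0$ for all keys $b'$ in the family, add to the family a closed copy of the candidate, extended by $-b$ and with key $b$. In either case extend the open candidate by $b$ and keep its anchor.
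3. If $\varepsilon>0$ and the family now has $T=\lceil1/\varepsilon\rceil+1$ members, let $b_1,\dots,b_T$ be their keys. Let $\bar b_t$ be the mean of the keys other than $b_t$. Delete a member $t$ that minimizes $|2\bar b_t-b_t|$.

At the end, the algorithm returns a majority vote of a candidate with largest $\|S_y\|_1$.

**Proposition 2.** *Let $\rho\le2/3$ and let $x$ be a $\rho$-centre with $\langle a_1,x\rangle>0$. After every row, some candidate has the ordering induced by $x$. Either this candidate is open, or its key $b$ satisfies*
$$\langle b,x\rangle\le-\gamma,\qquad \langle b',x\rangle\ge\gamma\quad\text{for all other keys } b'\text{ in its family}. \tag{2}$$
*This also holds if Step 3 is omitted.*

*Proof.* We follow one such candidate through the run. While it is open, $\langle\mu,x\rangle\ge\gamma$. Step 1 preserves a correct open candidate, and so does Step 2 if $\langle b,x\rangle\ge\gamma$.

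Suppose instead that $\langle b,x\rangle\le-\gamma$ in Step 2. By (1), $\langle r_b,x\rangle\ge1$ and $1\le|r_b|^2<1+4\delta$. Hence
$$\langle\mu,b\rangle\le|\mu|^2\qquad\text{and}\qquad|x-r_b|<2\sqrt\delta=1/5.$$
Since $\gamma>1/5$, the vectors $r_b$ and $x$ orient every row alike. Each earlier key $b'$ is a correctly oriented row, so $\langle b',x\rangle\ge\gamma$ and $\langle b',r_b\rangle>0$. The closed copy is therefore admitted, satisfies (2), and orients all later rows correctly.

If another key $b'$ is admitted later, then $\langle b,r_{b'}\rangle>0$, and so
$$\langle b',r_b\rangle=\langle b,r_{b'}\rangle+2\langle\mu,b'-b\rangle>-2\delta.$$
Thus $\langle b',x\rangle>-1/50-1/5>-\gamma$. As $x$ is a centre, this forces $\langle b',x\rangle\ge\gamma$, and (2) is preserved.

It remains to check Step 3. If our candidate is member $t$, then (2) gives $|2\bar b_t-b_t|\ge\langle2\bar b_t-b_t,x\rangle\ge1+3\varepsilon$. On the other hand, let $\bar b$ be the mean of all the keys and let $\lambda=(T+1)/(T-1)$. Then $2\bar b_s-b_s=\bar b-\lambda(b_s-\bar b)$, so
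$$\frac1T\sum_{s=1}^T|2\bar b_s-b_s|^2=|\bar b|^2+\lambda^2(1-|\bar b|^2)\le\lambda^2\le(1+2\varepsilon)^2.$$
Our candidate does not attain the minimum and is not deleted. ∎

**Proposition 3.** *For $\varepsilon>0$ and $l\ge2$, HVP with radius $2/3-\varepsilon$ can be solved deterministically in one pass, with $O((n/\varepsilon)\log l)$ bits of memory and $O(nl/\varepsilon)$ operations on words of $O(\log(nl))$ bits.*

*Proof.* By Proposition 2, the ordering induced by an optimal centre survives. The output is therefore optimal.

Both new anchors in Step 1 satisfy
$$\Bigl|\mu+\tfrac\delta4(b-\mu)\Bigr|^2=|\mu|^2-\tfrac\delta2\langle\mu,\mu-b\rangle+\tfrac{\delta^2}{16}|b-\mu|^2\le|\mu|^2-\tfrac{\delta^2}4.$$
So the anchors form a binary tree of depth at most $4/\delta^2$. There are $O(1)$ anchors, and their entries are rationals of $O(1)$ bits. Step 3 then limits the number of candidates to $O(1/\varepsilon)$. Each candidate takes $O(n\log l)$ bits and $O(n)$ time per row. Steps 2 and 3 take $O(n/\varepsilon)$ time per row. ∎

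The absolute constant in this analysis is enormous, and we make no claim about practical speed.

### 3.3 Memory lower bounds

All our remaining instances have a common form. Let $U$ be a set of $\beta n$ markers, with indicator vector $u$. Let $v_1,\dots,v_l$ be zero on $U$ and $\pm1$ elsewhere, with $\sum_iv_i=0$. The rows are
$$a_i=u-v_i.$$
Every ordering is obtained by reversing a set $F$ of at most $l/2$ rows. Its vote vector is $(l-2|F|)u+2\sum_{i\in F}v_i$. The $\|\cdot\|_1$-norm of this vector is $\beta l+2G(F)$, where
$$G(F)=\Bigl\|\sum_{i\in F}v_i\Bigr\|_1-\beta|F|. \tag{3}$$
The optimal orderings are thus the ones that maximize the *gain* $G$. To bound the gain we use the Cauchy–Schwarz inequality $\|w\|_1\le\sqrt\alpha\,|w|$, valid when $w$ is supported on $\alpha n$ markers.

**Proposition 4.** *If $l\ge3$, $0.3\le\beta\le1/3$ and $\langle v_i,v_j\rangle\le0$ for all $i\ne j$, then the optimal solutions are exactly $\pm(u+v_i)$, $i=1,\dots,l$.*

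*Proof.* The empty set has gain 0, and every singleton has gain $1-2\beta>0$. A set of size $f\ge2$ has gain at most $(1-\beta)\sqrt f-\beta f$. This is less than $1-2\beta$ exactly when $1-\beta<\beta(\sqrt f+1)$, which holds because $0.3(2+\sqrt2)>1$. The only majority vote for $F=\{i\}$ is $u+v_i$. ∎

**One pass: $\rho\le2/3$.** We store independent data in many tied optima. Two final rows then decide which of them has to be returned.

**Proposition 5.** *There is an absolute constant $C$ such that the following holds. Let $\varepsilon\ge0$ and $k=\min\{l,1/\varepsilon\}$, with $k=l$ if $\varepsilon=0$. Suppose that $k\ge36$ and $n\ge Ck^2\log k$. Then every randomized one-pass algorithm for HVP with radius $2/3-\varepsilon$, on at most $l$ rows and $n$ markers, uses $\Omega(nk)$ bits.*

*Proof.* Let $T\ge8$ be the largest power of two not exceeding $2k/9$. After decreasing $n$ by at most a factor of two, we may assume that $n=9Tq$ for an integer $q$. Split the markers into blocks of sizes
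$$|U|=(3T-1)q,\qquad|V_1|=4(T-1)q,\qquad|V_2|=(2T+5)q.$$

Take the Sylvester–Hadamard matrix of order $T$, delete its constant column, and repeat every other column $4q$ times. Its rows give vectors $c_1,\dots,c_T$ supported on $V_1$. They sum to zero and satisfy $c_i\cdot c_j=-4q$ for $i\ne j$.

On $V_2$, choose independent uniform sign vectors $z_1,\dots,z_{T/2}$ and put $z_{i+T/2}=-z_i$. Call the choice *good* if $z_i\cdot z_j\le q$ for all $i\ne j$. By Hoeffding's inequality, it fails to be good with probability at most $T^2e^{-q/(4T+10)}$. This is below $1/10$ when $C$ is large.

The first $T$ rows are $a_j=u-c_j-z_j$. For a good choice, Proposition 4 shows that their optimal solutions are $\pm x_j$, where $x_j=u+c_j+z_j$.

Now fix $i$ and append the two rows $u+c_i\pm w$, where $w$ is the indicator vector of $V_2$. There are then $T+2\le l$ rows. The new rows contribute
$$2\max\{|\langle u+c_i,x\rangle|,\ |\langle w,x\rangle|\}$$
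to $\operatorname{val}(x)$. Since $|V_2|<n/2$, this is largest exactly when $x=\pm(u+c_i)$ outside $V_2$. Hence $\pm x_i$ are the only optimal solutions of the whole instance. Moreover,
$$a_i\cdot x_i=-(3T+2)q,\qquad a_j\cdot x_i\ge(3T+2)q\quad(j\ne i),$$
and each appended row has dot product at least $n-2|V_2|=(5T-10)q\ge(3T+2)q$ with $x_i$. The margin of $x_i$ is thus $\frac13+\frac2{9T}\ge\frac13+\varepsilon$, as Problem 1 requires.

Let $M$ be the memory state after the first $T$ rows, and let $R$ be the algorithm's randomness. The appended rows do not depend on the $z_j$. So each $z_i$ can be recovered from $(M,R)$ with probability at least $\frac9{10}\cdot\frac23=\frac35$, by finishing the run and making the output positive on $U$. Independence and Fano's inequality give
$$H(M)\ge\sum_{i\le T/2}\bigl(H(z_i)-H(z_i\mid M,R)\bigr)\ge\frac T2\Bigl(\frac35|V_2|-1\Bigr)=\Omega(nk).\qquad∎$$

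For $\varepsilon=0$ this is a constant fraction of the input size. For $l\ge1/\varepsilon\ge36$ and large $n$, it shows that the memory in Proposition 3 is optimal up to the factor $\log l$.

**Several passes: $\rho>2/3$.** We use the set disjointness theorem [KS92]. It states that two parties holding subsets of an $N$-element set must exchange $\Omega(N)$ bits to decide whether the subsets intersect, even with shared randomness and error probability $1/3$.

**Proposition 6.** *There is an absolute constant $C$ such that the following holds. Let $0<\varepsilon\le1/3$, $l\ge C$ and $n\ge C\varepsilon^{-2}\log l$. Then every randomized $p$-pass algorithm for HVP with radius $2/3+\varepsilon$, on at most $l$ rows and $n$ markers, uses $\Omega(\varepsilon nl/p)$ bits.*

*Proof.* By adjusting constants, we may assume that $\varepsilon\le10^{-5}$, that $l=4t$, and that 3 divides $n$. Put $h=\lfloor\varepsilon n/6\rfloor$ and split the markers into blocks with
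$$|U|=n/3,\qquad|V_2|=3h=\zeta n,\qquad|V_1|=\alpha n.$$
Thus $\zeta\le\varepsilon/2$ and $\alpha=2/3-\zeta$. Fix sign vectors $c_1,\dots,c_t$ on $V_1$ with $|\langle c_i,c_j\rangle|\le\varepsilon/2$ for $i\ne j$. They exist because random vectors fail with probability at most $t^2e^{-\varepsilon^2n/8}<1$.

Alice holds sets $A_1,\dots,A_t\subseteq\{1,\dots,h\}$, and Bob holds sets $B_1,\dots,B_t$. Deciding whether some $A_i\cap B_i$ is nonempty is set disjointness on $th$ elements. Assign three markers of $V_2$ to each element of $\{1,\dots,h\}$.

- Alice encodes $A_i$ as $z_i$, writing $(+,+,+)$ for a member and $(-,-,+)$ for a nonmember.
- Bob encodes $B_i$ as $z_i'$, writing $(+,+,+)$ for a member and $(-,+,-)$ for a nonmember.

Then $z_i$ and $z_i'$ agree on exactly $h+2|A_i\cap B_i|$ markers of $V_2$. The instance consists of Alice's $2t$ rows $u\pm(c_i+z_i)$, followed by Bob's $2t$ rows $u\pm(c_i+z_i')$.

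Call $F$ *matched* if it consists of the rows $u-\sigma(c_i+z_i)$ and $u-\sigma(c_i+z_i')$ for one index $i$ and one sign $\sigma$. By (3), its gain is
$$2\alpha+\frac{2(h+2|A_i\cap B_i|)}n-\frac23\ \ge\ \frac23-2\zeta\ >\ 0.66. \tag{4}$$

For an arbitrary $F$ of size $f$, the part of the sum in (3) that lies on $V_1$ is $\sum_ik_ic_i$, with integers $|k_i|\le2$ and $\sum_i|k_i|\le f$. Writing $Q=\sum_ik_i^2$, we obtain
$$G(F)\le\sqrt\alpha\sqrt{\alpha Q+\varepsilon f^2/2}+\zeta f-\frac f3\le\frac23\sqrt Q-0.33f.$$
If $f\le2$ and $F$ is not matched, then $Q\le f$ and $G(F)<0.34$. If $f\ge3$, then $Q\le2f$. The function $\frac23\sqrt{2f}-0.33f$ decreases for $f\ge3$ and is below $0.65$ at $f=3$.

Every optimal $F$ is therefore matched, and by (4) its index $i$ maximizes $|A_i\cap B_i|$. Up to sign, every optimal solution $x$ equals $u+\sigma c_i$ outside $V_2$ for such an $i$. In particular, $x$ determines $i$. The two matched rows have inner product at most $1/3-\alpha+\zeta\le-1/3+\varepsilon$ with $x$. All other rows have inner product at least $1/3-\varepsilon/2-\zeta\ge1/3-\varepsilon$. So $x$ is a $(2/3+\varepsilon)$-centre.

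Alice and Bob can simulate an algorithm with $s$ bits of memory by exchanging at most $2ps$ bits. Bob then sends $i$ and $B_i$, and Alice announces whether $A_i\cap B_i$ is empty. Hence
$$2ps+\lceil\log_2t\rceil+h+1=\Omega(th).$$
For large $C$ this gives $s=\Omega(th/p)=\Omega(\varepsilon nl/p)$. ∎

### 3.4 The number of orderings

The threshold also has a description that involves no model of computation. For $\rho<1$, let $N_\rho(l)$ be the largest number of orderings induced by the $\rho$-centres of one instance with at most $l$ rows and any number of markers.

**Up to the threshold.** A *star* of size $T$ consists of oriented rows $b_1,\dots,b_T$ and centres $x_1,\dots,x_T$ such that $\langle b_t,x_t\rangle\le-\gamma$ and $\langle b_s,x_t\rangle\ge\gamma$ for $s\ne t$. This is the class of singletons mentioned above. The next proof shows that, for $\rho\le2/3$, a large collection of induced orderings is a star with at most one extra member.

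**Proposition 7.** *There is an absolute constant $N_0$ such that, for all $l$ and $\varepsilon>0$,*
$$N_{2/3-\varepsilon}(l)\le\max\Bigl\{N_0,\ \frac4{9\varepsilon}+\frac73\Bigr\}\qquad\text{and}\qquad N_{2/3}(l)\le\max\{N_0,\ l+1\}.$$

*Proof.* Let $\gamma\ge1/3$. For a star of size $T\ge2$, put $m_t=(x_t+b_t)/2$ and $d_t=(x_t-b_t)/2$. Then
$$|m_t|^2\le\frac{1-\gamma}2\le\frac13,\qquad|d_t|^2=1-|m_t|^2,\qquad\langle m_s,m_t\rangle-\langle d_s,d_t\rangle\ge\gamma\quad(s\ne t). \tag{5}$$
In particular $\langle d_s,d_t\rangle\le\frac12(|m_s|^2+|m_t|^2)-\gamma\le0$. Summing gives
$$0\le\Bigl|\sum_td_t\Bigr|^2\le T+(T-2)\sum_t|m_t|^2-T(T-1)\gamma.$$
Together with (5), this yields the bound of [FSSS03]:
$$(3\gamma-1)T\le4\gamma. \tag{6}$$

Now suppose that the centres induce $N>N_0$ orderings. Run the algorithm of Section 3.2 without Step 3. It creates $O(1)$ open candidates and $O(1)$ families. By Proposition 2, one family yields a star of size $T$, where $T$ can be made as large as we wish by the choice of $N_0$. We make $\eta=4/\sqrt T$ smaller than $1/300$.

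Let $\nu$ be the mean of the $m_t$, so that $|\nu|^2\le1/3$. Summing the last inequality of (5) and using $\sum_{s\ne t}\langle d_s,d_t\rangle\ge-T$ gives $T^2|\nu|^2\ge T(T-1)/3-T$. Consequently
$$\sum_t|m_t-\nu|^2\le\frac T3-T|\nu|^2\le\frac43.$$
Over any set of at least $T/2$ indices, the mean of $m_t-\nu$ thus has length at most $\sqrt{8/(3T)}$. The mean of $d_t$ has length at most $\sqrt{2/T}$, since the $d_t$ have nonpositive inner products. So the means of $x_t$ and of $b_t$ over such a set are both within $\eta$ of $\nu$.

For any row $a$, at least half of the numbers $\langle a,x_t\rangle$ have the same sign, and all have absolute value at least $1/3$. Hence $|\langle a,\nu\rangle|\ge1/3-\eta$. Using the $b_t$ instead, we get $|\langle x,\nu\rangle|\ge1/3-\eta$ for any centre $x$.

Choose the signs of all rows and centres so that their inner products with $\nu$ are positive. If now $\langle a,x\rangle<0$, then
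$$|a+x-2\nu|^2=|a+x|^2-4\langle a+x,\nu\rangle+4|\nu|^2\le\frac43-\Bigl(\frac83-8\eta\Bigr)+\frac43=8\eta.$$
Two centres that are negative on the same row are therefore within $2\sqrt{8\eta}<1/3$ of each other, and so they induce the same ordering.

It follows that the $N$ orderings have pairwise disjoint sets of negative rows. At most one of these sets is empty. Choosing one row from each of the others gives a star of size at least $N-1$. Thus $N-1\le l$, and for $\gamma=1/3+\varepsilon$ the bound (6) gives $N-1\le\frac4{9\varepsilon}+\frac43$. ∎

The following examples come within one of both bounds, using optimal solutions alone. Let $W_f$ be a sum of $f$ independent uniform signs, and let $P_f=\Pr[W_f=0]$.

**Proposition 8.**

1. *For a sequence of values $\varepsilon\to0$, there are instances in which optimal $(2/3-\varepsilon)$-centres induce $\frac4{9\varepsilon}+\frac43$ orderings.*
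2. *Let $k$ be odd, $t>k$ and $\rho=2/(2+P_{k-1})$. There is an instance with $2t$ rows in which optimal $\rho$-centres induce at least $2^k\binom tk$ orderings. In particular, $N_{2/3}(l)\ge l$ for even $l\ge4$.*

*Proof.* For the first claim, let $T\ge8$ be a power of two and take $|U|=T-2$. Let $v_1,\dots,v_T$ be the rows of the Sylvester–Hadamard matrix with the constant column deleted and the other columns doubled. Then $n=3T-4$, and Proposition 4 applies. The dot product of $a_j$ with $u+v_i$ is $-T$ if $j=i$ and $T$ otherwise. We obtain $T$ orderings with $\gamma=T/(3T-4)$, which is equality in (6).

For the second claim, let the markers outside $U$ consist of copies of the cube $\{-1,1\}^t$. Let the vectors $v_i$ be the $t$ coordinate functions and their negatives. Choose the block sizes so that $\beta=P_{k-1}/(2+P_{k-1})=1-\rho$. Then $(1-\beta)P_{k-1}=2\beta$.

Removing two opposite vectors from $F$ increases the gain. A set of size $f$ without opposite vectors has gain $(1-\beta)g(f)$, where $g(f)=\mathbb E|W_f|-fP_{k-1}/2$. Since $\mathbb E|W_{f+1}|-\mathbb E|W_f|=P_f$, we have $g(0)<g(1)$ and, for odd $f$,
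$$g(f+1)<g(f),\qquad g(f+2)-g(f)=P_{f+1}-P_{k-1}.$$
The sequence $P_0,P_2,P_4,\dots$ decreases, so $g$ attains its maximum at $f=k$.

Each of the $2^k\binom tk$ sets $F$ of size $k$ without opposite vectors therefore gives an optimal solution $x_F$. It equals 1 on $U$ and the majority of the $v_i$, $i\in F$, elsewhere. The majority of $k$ independent signs has correlation $P_{k-1}$ with each of them. So $\langle a_i,x_F\rangle$ equals $-\beta$ for $i\in F$, equals $3\beta$ if $v_i$ is opposite to a member of $F$, and equals $\beta$ otherwise. Hence $x_F$ is a $\rho$-centre that reverses exactly $F$. These orderings are distinct because $k<t$. ∎

**Large radii.** The perceptron bound gives $N_\rho(l)=O_\rho(l^{1/\gamma^2})$. We finish by finding the correct constant in the exponent as $\rho\to1$.

**Proposition 9.** *Let $0<\eta<1$ and write $E=1/(2\pi\gamma^2)$. For every fixed $\rho<1$ sufficiently close to 1, depending on $\eta$, and all sufficiently large $l$,*
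$$l^{(1-\eta)E}\le N_\rho(l)\le l^{(1+\eta)E}.$$

*Proof.* For the lower bound, apply Proposition 8 with the largest odd $k$ such that $P_{k-1}/(2+P_{k-1})\ge\gamma$. Since $P_{k-1}\sim\sqrt{2/(\pi k)}$, we have $k\sim E$ as $\gamma\to0$.

For the upper bound, let $Z$ be standard normal and put $\varphi_r(s)=\mathbb E|s+\sqrt rZ|$ for $r\ge1$. Then $\varphi_r(s)\ge|s|$, and $\varphi_r''$ is twice the density of $\sqrt rZ$. Thus
$$0\le\varphi_r''\le1,\qquad\partial_r\varphi_r=\tfrac12\varphi_r'',\qquad\varphi_r'''=O(1/r),\qquad\partial_r\varphi_r''=O(r^{-3/2}).$$
For $r\ge2$ and $\sigma=\pm1$, Taylor's formula gives, uniformly in $s$,
$$\varphi_{r-1}(s+\sigma)=\varphi_r(s+\sigma)-\tfrac12\varphi_r''(s)+O(1/r)=\varphi_r(s)+\sigma\varphi_r'(s)+O(1/r). \tag{7}$$

Fix a centre $x$ and orient the rows as $b_i=y_ia_i$ with $\langle b_i,x\rangle\ge\gamma$. We encode $y$ by the following process. Put $K=\lfloor(1+\eta)E\rfloor$, and start with $\theta=0\in\mathbb R^n$ and $r=K+1$. In each round, set $z[j]=\varphi_r'(\theta[j])$ and apply the first rule that fits.

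- *Small step.* If some $i$ has $|\langle a_i,z\rangle|<\gamma-\gamma^2$, add $\gamma^2b_i$ to $\theta$ for the least such $i$.
- *Large step.* If some $i$ has $\langle b_i,z\rangle<0$, add one such $b_i$ to $\theta$ and decrease $r$ by one.
- *Stop.* Now $z$ induces $y$.

Let $w$ be the sum of the coefficients added so far, and consider the potential
$$\Phi=\frac1n\sum_j\varphi_r(\theta[j])-\gamma w\ \ge\ \|\theta\|_1-\langle\theta,x\rangle\ \ge\ 0.$$
Initially $\Phi=\sqrt{2(K+1)/\pi}$. A small step changes $\Phi$ by at most
$$\gamma^2(\gamma-\gamma^2)+\gamma^4/2-\gamma^3=-\gamma^4/2.$$
In a large step $\langle b_i,z\rangle\le-(\gamma-\gamma^2)$, so by (7) the change is at most $-(2\gamma-\gamma^2)+O(1/r)$.

If $K$ large steps occurred, then just after the $K$th we would have
$$K(2\gamma-\gamma^2)\le\sqrt{2(K+1)/\pi}+O(\log K).$$
As $\gamma\to0$, the left side is asymptotic to $(1+\eta)/(\pi\gamma)$ and the right side to $\sqrt{1+\eta}/(\pi\gamma)$. This is impossible for small $\gamma$. So there are fewer than $K$ large steps, and since $\Phi\ge0$ there are $O_\rho(1)$ small steps.

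The process can be replayed without knowing $x$. It suffices to record the sequence of step types, the sign $y_i$ for each small step, and the index $i$ for each large step. In a large step, $y_i$ is opposite to the sign of $\langle a_i,z\rangle$. There are $O_\rho(l^{K-1})$ such records, and each determines its ordering. ∎

## 4 Conclusions

The radius $n/2$ of Kääriäinen et al. is the limit of their reference method, and $2n/3$ is the limit of one-pass exact voting with memory sublinear in the number of reconstructions. For each fixed $\rho<2/3$, a bounded list of orderings suffices and can be maintained in linear time. At $\rho=2/3$, every reconstruction can give rise to its own optimal solution, and a one-pass algorithm may have to remember a constant fraction of each.

Several questions remain. First, our lower bounds concern memory and the number of orderings. They do not rule out a linear-time algorithm beyond $2/3$ that stores its input. Second, we do not know whether extra passes help at radius exactly $2/3$. Third, the growth exponent of $N_\rho(l)$ is determined here only for $\rho\le2/3$ and asymptotically as $\rho\to1$. Finally, the constant in Proposition 3 would have to be reduced greatly before the guarantee is useful on genotype data.
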